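# Self-training Learns Halfspaces with a Margin from Unlabeled Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a linear classifier with no labeled examples. Each of $k$ classes has weight at least $w$ and an arbitrary log-concave distribution on $\mathbb R^d$. The classes are pairwise separated by hyperplanes with margin $\rho$, apart from an $\eta$ fraction of the data. We show that there is $p=\mathrm{poly}(k/(w\rho))$ such that, if $\eta\le e^{-p}$, classification error $\eta+\varepsilon$ can be reached in time $O_{k,w,\rho}(d^p)\cdot\mathrm{poly}(1/\varepsilon)$. The algorithm extracts a constant-error pseudolabeler from cumulant tensors and improves it by self-training. In particular, the halfspace defined by a slab deleted from any log-concave distribution can be learned without labels. Cao and Vempala proved such a result for affine images of products of identical symmetric factors. We also prove a statistical query lower bound of $d^{\Omega(\rho^{-1/12})}$, so the form of our exponent cannot be improved by algorithms in that model.

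## 1 Introduction

Many semi-supervised methods rest on the belief that the decision boundary passes through a region of low density. If so, unlabeled data should locate the boundary, and labels should be needed only to name the classes. The obstacle is computational, since a thin empty slab in $\mathbb R^d$ is invisible in almost every projection.

Cao and Vempala (2023) posed this as the problem of *unsupervised halfspace learning*. They solved it for affine images of $q^{\otimes d}$, where $q$ is a symmetric log-concave density and the slab is orthogonal to a coordinate axis. General log-concave distributions were left open. Their theorem does not cover, for example, a simplex with a slab removed, or a cube with an oblique slab removed.

Our starting point is the observation of Frei, Zou, Chen and Gu (2021) that self-training can turn a constant-error pseudolabeler into an accurate classifier. They treat the pseudolabeler's mistakes as label noise, and show that correctly labeled points near the boundary outweigh this noise. We show that log-concavity alone forces such an imbalance. It then suffices to find a constant-error pseudolabeler with inverse polynomial probability, and this can be done without labels.

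We prove four results.

1. For log-concave classes with a margin, self-training improves any pseudolabeler whose error is below a dimension-free constant $C_{\rm err}$ to error $\eta+\varepsilon$.
2. Such a pseudolabeler can be computed from unlabeled data with probability $\Omega(d^{-p})$, where $p=\mathrm{poly}(k/(w\rho))$.
3. Consequently, for every fixed $k,w,\rho$, the classes can be learned without labels in time polynomial in $d$ and $1/\varepsilon$.
4. Statistical query algorithms need an exponent polynomial in $1/\rho$, even for a product of symmetric log-concave factors of which just one differs from the rest.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 gives the model and the self-training guarantee. Section 4 removes the need for labels and states the lower bound. Section 5 proves the self-training guarantee and the main theorem, and Section 6 concludes. The remaining proofs are in the appendices.

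**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_L$ for the projection onto $L$. For a symmetric tensor $T$, $T(b_1,\dots,b_l,\cdot)$ is its contraction with the listed vectors. Empirical probabilities and means are $\hat{\mathbb P}$ and $\hat{\mathbb E}$. We set $\Gamma=k/(w\rho)$ and $K=\binom k2$, and assume $d,k\ge2$ and $\rho\le1$. *Constants* $C,c>0$ may depend on $k,w,\rho$, while $C_0,c_0,c_1$ and the polynomials $\mathrm{poly}(\cdot)$ are universal. Running times count real arithmetic operations.

## 2 Related Work

Ben-David et al. (2009) studied the statistical consistency of low-density separators. A Gaussian with a slab deleted is an instance of non-Gaussian component analysis (Tan and Vershynin, 2018; Goyal and Shetty, 2019). The closest work is that of Cao and Vempala (2023), who went beyond Gaussians and recover the distribution in total variation. Their method singles out one factor of a product by comparing it with the other, identical factors. We need no independence or symmetry, and we allow several classes and some mass inside the margin. In their special case their algorithm is faster, as it is also polynomial in the inverse mass of the slab. Theorem 4.4 shows that statistical query algorithms cannot keep this feature in general.

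Clustering results for log-concave mixtures require well-separated parameters. Kannan et al. (2005), Achlioptas and McSherry (2005), and Li and Liu (2022) need distant means. Brubaker and Vempala (2008) gave an affine-invariant guarantee for Gaussians. Bakshi et al. (2024) treat certain non-Gaussian families in quasi-polynomial time, given distant means or covariances. Boedihardjo and Xie (2026) prove that a quadratic separator exists under a similar condition. A thin margin implies none of these conditions: the two halves of a Gaussian with a thin central slab removed have equal covariances, and means less than three standard deviations apart.

Frei et al. (2021) analyze self-training for two translates of a rotationally symmetric distribution, initialized with $O(d)$ labels. We take the weak-to-strong reduction from them. Our Lemma 5.1 plays the role of the expansion assumption of Wei et al. (2021). A rescaled hinge loss is used against label noise by Awasthi et al. (2017).

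The pseudolabeler also builds on known techniques. Li and Liu (2022) control Appell polynomials by the Poincaré inequality, and Bizeul et al. (2026) bound one flattening of the cumulant tensors of a log-concave law. Waiting for a lucky Gaussian contraction comes from tensor decomposition (Ma et al., 2016). Iterating the matrix Khintchine inequality goes back to Haagerup and Pisier (1993). Diakonikolas, Kane and Ma (2026) extract small subspaces from tensors of bounded Frobenius norm for *supervised* learning under log-concave marginals. Our cumulant tensors can have Frobenius norm $\sqrt d$, which is the main difficulty here.

## 3 Self-training Amplifies Weak Pseudolabelers for Log-Concave Classes

We begin with the model.

**Definition 3.1.** A pair $(x,y)\in\mathbb R^d\times[k]$ is a *log-concave mixture* if each class has probability at least $w$ and each conditional law $\mathcal D_i$ of $x$ given $y=i$ has a log-concave density.

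**Definition 3.2.** Index $z\in\mathbb R^K$ by pairs, with $z_{ji}=-z_{ij}$, and let $M_i(z)=\min_{j\ne i}z_{ij}$. A *classifier* is an affine map $h:\mathbb R^d\to\mathbb R^K$, and it predicts $\arg\max_iM_i(h(x))$. For $r\ge0$ let
$$\mathrm{err}_r(h)=\mathbb P\big(M_y(h(x))\le r\big),\qquad \mathrm{gap}_r(h)=\mathbb P\big(\max_iM_i(h(x))\le r\big).$$
The mixture has *margin $(\rho,\eta)$* if some $h^*$ with $\max_{i\ne j}\mathbb E\,h^*_{ij}(x)^2\le1$ has $\mathrm{err}_\rho(h^*)\le\eta$.

At most one $M_i(z)$ is positive, so $\mathrm{err}:=\mathrm{err}_0$ bounds the classification error. For $k=2$ a classifier is a halfspace. The margin condition is affine invariant, and $\mathrm{gap}_r$ can be estimated without labels.

We use the recent resolution of the Kannan–Lovász–Simonovits conjecture as a black box (Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026).

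**Fact 3.3.** There is a universal $\psi\ge1$ such that $\mathrm{Var}f(z)\le\psi\|\mathrm{Cov}\,z\|\,\mathbb E|\nabla f(z)|^2$ for every log-concave random vector $z$ and every locally Lipschitz, square-integrable $f$.

All our algorithms use one sample $x_1,\dots,x_n$. Its hidden labels appear only in the analysis.

**Definition 3.4.** The sample is *$(m,\nu,\xi)$-good* if the following hold for all classes $i,l$, polynomials $f$ of degree at most $m$, classifiers $h$ and numbers $r$.

- **(S1)** $\frac12\mathbb E[f^2\mathbf 1_{y=l}]\le\hat{\mathbb E}[f^2\mathbf 1_{y=l}]\le2\mathbb E[f^2\mathbf 1_{y=l}]$.
- **(S2)** $\mathbb P$ and $\hat{\mathbb P}$ differ by at most $\nu/k^2$ on $\{M_i(h(x))>r,\ y=l\}$.
- **(S3)** $\mathbb P$ and $\hat{\mathbb P}$ differ by at most $\xi/k$ on $\{|f|\le r,\ y=l\}$.

Lemma D.1 shows that $O(d^{2m}+d/\nu^2)$ examples suffice. By (S2), $\mathrm{err}_r$ and $\mathrm{gap}_r$ are within $\nu$ of their empirical values. For affine $f$, (S1) applied to $f^q$ and Borell's moment inequality in each class give
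$$(\hat{\mathbb E}|f|^q)^{1/q}\le C_0\,q\,(\mathbb Ef^2/w)^{1/2}\qquad(q=1,\dots,m).\tag{1}$$

The algorithm uses the hinge loss at temperature $\rho$, with a norm constraint.

> **Algorithm 1: Self-training.**
> **Input:** the sample, pseudolabels $\hat y^{(0)}$, accuracy $\nu$.
> For $t=0,\dots,J:=\lceil\log(1/\nu)\rceil$:
> 1. Let $h^{(t)}$ minimize $\hat{\mathbb E}\big(1-M_{\hat y^{(t)}}(h(x))/\rho\big)_+$ to within $\nu$, subject to $\hat{\mathbb E}h_{ij}^2\le2$ for all $i\neq j$.
> 2. Let $\hat y^{(t+1)}$ be the predictions of $h^{(t)}$ on the sample.
>
> **Output:** $h^{(J)}$.

Each $M_i$ is concave, so step 1 is a convex program. Put $\theta=\rho\sqrt w/8$ and $\bar\eta=\eta+\nu$.

**Theorem 3.5.** There is $C_{\rm err}\ge e^{-\mathrm{poly}(\Gamma)}$ with the following property. Consider a log-concave mixture with margin $(\rho,\eta)$ and an $(m,\nu,\xi)$-good sample, where $m\ge2/\theta$ and $\bar\eta\le C_{\rm err}$. If $\hat{\mathbb P}(\hat y^{(0)}\ne y)\le C_{\rm err}$, then the output $h$ of Algorithm 1 satisfies
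$$\mathrm{err}(h)\le\bar\eta,\qquad\mathrm{err}_{\rho/2}(h)\le\mathrm{poly}(\Gamma)\,\bar\eta^{1-\theta/2}.$$

The initial pseudolabels need not come from a linear classifier. The next section uses this freedom.

## 4 Learning with No Labeled Examples via Self-training

We look for a subspace $L$ of constant dimension such that $h^*(x)$ splits into a function of $\Pi_Lx$ and a nearly independent, nearly Gaussian remainder. If Gaussian noise often carried a point across the margin, it would also often land inside the margin. The margin is almost empty, so $\Pi_Lx$ must nearly determine the label.

Classes whose moments are very different obstruct this splitting. We therefore first reweight the sample to keep one group of similar classes.

> **Algorithm 2: A pseudolabeler from unlabeled data.**
> **Input:** the sample, accuracy $\xi$.
> Put the sample in isotropic position. For $i=1,\dots,k$ independently:
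> 1. Compute random weights $\omega\in[0,1]^n$ as in Lemma B.1.
> 2. Grow a subspace $L$ by random contractions of tensors of the weighted sample, as in Section B.3.
> 3. Draw $g(x)=V^\top x+c$, with $(V,c)$ uniform in the ball of radius $5/\sqrt w$ in $L^K\times\mathbb R^K$.
> 4. Let $S_i=\{s:\omega_s\ge1/2,\ M_i(g(x_s))>0\}$.
>
> **Output:** for each $s$, the least $i$ with $s\in S_i$, or $1$ if there is none.

**Theorem 4.1.** For every $\xi\in(0,w/100)$ there is an integer $m$ with $2/\theta\le m\le\mathrm{poly}(\Gamma\log(1/\xi))$ such that the following holds. Suppose an $(m,\nu,\xi)$-good sample comes from a log-concave mixture with margin $(\rho,\eta)$. Then Algorithm 2 runs in time $C\,\mathrm{poly}(n,d^m)$, and with probability at least $c\,d^{-\mathrm{poly}(m)}$ its output satisfies
$$\hat{\mathbb P}(\hat y\ne y)\le\mathrm{poly}(\Gamma)(\bar\eta+\xi).$$
Here $C$ and $c$ may also depend on $\xi$.

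The proof is in Appendix B. The exponent in this theorem grows as the accuracy improves. Self-training lets us fix $\xi$ once and for all, and it also removes the factor in front of $\eta$. This gives our main result.

**Theorem 4.2.** There is $p=\mathrm{poly}(\Gamma)$ such that for all $k,w,\rho$ some algorithm has the following guarantee. Let $\varepsilon\in(0,1)$, and consider any log-concave mixture with margin $(\rho,\eta)$, where $\eta\le e^{-p}$ is unknown. From $C(d^p+d/\varepsilon^2)$ unlabeled examples, in time $Cd^p\,\mathrm{poly}(1/\varepsilon)$, the algorithm returns a classifier $h$. With probability at least $9/10$, after a permutation of the class names,
$$\mathrm{err}(h)\le\eta+\varepsilon.$$

**Corollary 4.3.** Delete a slab from any log-concave density on $\mathbb R^d$. Suppose the slab and both of its sides had mass at least $w$. Then a halfspace separating the two sides with error at most $\varepsilon$ can be learned from unlabeled examples in time $C(w)\,d^{\mathrm{poly}(1/w)}\,\mathrm{poly}(1/\varepsilon)$.

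A statistical query algorithm with tolerance $\tau$ sees the data only through expectations of $[-1,1]$-valued functions, each given to within $\tau$.

**Theorem 4.4.** There is a universal $c_0>0$ such that the following holds for all $\rho\le c_0$ and all sufficiently large $d$. Suppose a statistical query algorithm uses unlabeled data and, with probability $2/3$, reaches error $1/4$ on every balanced two-class log-concave mixture with margin $(\rho,0)$. Then it makes at least $2^{d^{c_0}}$ queries or uses tolerance at most $d^{-c_0\rho^{-1/12}}$. The hard instances are rotated products of symmetric log-concave densities, with a coordinate slab of mass $\Theta(\rho)$ deleted.

## 5 Proof of Main Results

The key inequality says that mistakes are much rarer than points of small margin.

**Lemma 5.1.** If $\mathbb Eh_{ij}^2\le4$ for all $i\neq j$, then $\mathrm{err}(h)\le\mathrm{poly}(\Gamma)\,\mathrm{err}_{\rho/2}(h)^{1/(1-\theta)}$.

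The second lemma says that a classifier with a nearly empty margin cannot split a log-concave distribution.

**Lemma 5.2.** Let $z$ be log-concave in $\mathbb R^K$ with coordinate variances at most $V$, and let $r>0$. Put $A=2+4k^4\psi V/r^2$. Then some $i$ satisfies
$$\mathbb P(M_i(z)\le r)\le A\,\mathbb P(\max_jM_j(z)\le r).$$

Both are proved in Appendix A.

*Proof of Theorem 3.5.* By (S1), $h^*$ is feasible in step 1, and every feasible $h$ has $\mathbb Eh_{ij}^2\le4$. Let $e_t=\hat{\mathbb P}(\hat y^{(t)}\ne y)$ and $s_t=e_t+\bar\eta$. Suppose $s_t\le3C_{\rm err}\le1$, which holds at $t=0$.

The loss of $h^*$ vanishes unless $\hat y^{(t)}\ne y$ or $M_y(h^*(x))\le\rho$. This event has empirical mass at most $s_t$, and on it the loss is at most $1+\sum_{i<j}|h^*_{ij}|/\rho$. Hölder's inequality and (1), with $q=\lceil2/\theta\rceil$, bound the empirical loss of $h^*$ by $\mathrm{poly}(\Gamma)s_t^{1-\theta/2}$.

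The loss of $h^{(t)}$ exceeds this by at most $\nu\le s_t$. A point with margin at most $\rho/2$ for its pseudolabel has loss at least $1/2$. Adding $e_t$ for wrong pseudolabels and $\nu$ for (S2) gives
$$\mathrm{err}_{\rho/2}(h^{(t)})\le\mathrm{poly}(\Gamma)\,s_t^{1-\theta/2}.\tag2$$
Since $(1-\theta/2)/(1-\theta)\ge1+\theta/2$, Lemma 5.1 gives
$$\mathrm{err}(h^{(t)})\le\mathrm{poly}(\Gamma)\,s_t^{1+\theta/2}\le s_t/8.\tag3$$
The last step holds for a suitable $C_{\rm err}=\mathrm{poly}(\Gamma)^{-2/\theta}$.

By (S2), $e_{t+1}\le s_t/8+\nu$, so $s_{t+1}\le s_t/8+2\bar\eta\le3C_{\rm err}$. By induction, $s_J\le8^{-J}+16\bar\eta/7\le4\bar\eta$. Substituting in (2) and (3) proves the theorem. ∎

*Proof of Theorem 4.2.* Choose $\xi=C_{\rm err}/\mathrm{poly}(\Gamma)$ so that the error bound of Theorem 4.1 is at most $C_{\rm err}$ whenever $\bar\eta\le2\xi$. Then $m=\mathrm{poly}(\Gamma)$. Take $p=\mathrm{poly}(\Gamma)$ large, with $e^{-p}\le\xi$, and set $\nu=\min(\varepsilon,e^{-p})$. By Lemma D.1, the sample is good with probability at least $0.95$.

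Run Algorithm 2 followed by Algorithm 1, independently $Cd^{\mathrm{poly}(m)}$ times. With probability at least $0.95$, some output $h^\circ$ satisfies the conclusion of Theorem 3.5. Let $r=\rho/2$. Call an output $h$ *balanced* if $\hat{\mathbb P}(M_i(h(x))>r)\ge w/2$ for every $i$. Return a balanced output of least empirical $\mathrm{gap}_r$.

For large $p$ we have $\mathrm{err}_r(h^\circ)+\nu\le w/2$, so $h^\circ$ is balanced. As $\mathrm{gap}_r\le\mathrm{err}_r$, the returned $h$ satisfies
$$\mathrm{gap}_r(h)\le\mathrm{err}_r(h^\circ)+2\nu\le\mathrm{poly}(\Gamma)\,\bar\eta^{1-\theta/2}.$$
Apply Lemma 5.2 to $h(x)$ within each class, with $V=4/w$. This gives a map $\pi:[k]\to[k]$ with
$$\mathbb P\big(M_{\pi(y)}(h(x))\le r\big)\le\mathrm{poly}(\Gamma)\,\bar\eta^{1-\theta/2}.\tag4$$
If some $i$ were not in the image of $\pi$, the right side of (4) would bound $\mathbb P(M_i(h(x))>r)$. For large $p$ this contradicts balance. So $\pi$ is a permutation.

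After renaming the classes, (4) bounds $\mathrm{err}_r(h)$. Lemma 5.1 then gives $\mathrm{err}(h)\le\mathrm{poly}(\Gamma)\bar\eta^{1+\theta/2}\le\bar\eta\le\eta+\varepsilon$, again for large $p$. The time and sample bounds follow from Theorem 4.1 and Lemma D.1. ∎

## 6 Conclusion

Log-concave classes with a fixed margin can be learned in polynomial time without labels. The exponent of the dimension is polynomial in the inverse margin, and statistical query algorithms require an exponent of this form.

Several quantitative questions remain. We have not matched the two polynomials. Our dimension-free prefactor $C$ is very large, so the algorithm is not practical. We also do not know whether the condition $\eta\le e^{-\mathrm{poly}(\Gamma)}$ can be relaxed to $\eta\le1/\mathrm{poly}(\Gamma)$.

## A Proofs from Section 5

*Proof of Lemma 5.1.* Fix $i\ne j$. By Prékopa's theorem, $F(t)=\mathbb P(h_{ij}(x)\le t\mid y=i)$ is log-concave. The conditional second moment of $h_{ij}$ is at most $4/w$, so $F(4/\sqrt w)\ge1/2$. Since $\rho/2=\theta\cdot4/\sqrt w$,
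$$\tfrac12F(0)^{1-\theta}\le F(0)^{1-\theta}F(4/\sqrt w)^\theta\le F(\rho/2)\le\mathrm{err}_{\rho/2}(h)/w.$$
Summing over $j$ and averaging over $i$ gives $\mathrm{err}(h)\le k\,(2\,\mathrm{err}_{\rho/2}(h)/w)^{1/(1-\theta)}$. ∎

*Proof of Lemma 5.2.* Let $u=\mathbb P(\max_jM_j(z)\le r)$. We may assume $u<1/2$. Then some cell $\{M_i>r\}$ has probability at least $1/(2k)$. Let $u'$ be the total probability of the other cells.

Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $|\chi'|\le2$. The function $f(z)=\prod_{j\ne i}\chi(z_{ij}/r)$ equals $1$ on cell $i$ and $0$ on the other cells. Its gradient vanishes on all cells, and $|\nabla f|^2\le4k/r^2$ everywhere. Fact 3.3 gives
$$\frac{u'}{2k}\le\mathbb P(f=1)\,\mathbb P(f=0)\le\mathrm{Var}f\le\psi KV\cdot\frac{4k}{r^2}\,u.$$
Hence $\mathbb P(M_i\le r)=u+u'\le Au$. ∎

## B Proof of Theorem 4.1

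In this appendix, constants may also depend on $\xi$. For a large universal $c_1$, set
$$\sigma=\frac{\rho}{4k\sqrt{2\log(4K/\xi)}},\quad H=(\Gamma\log(1/\xi))^{c_1},\quad m=2\lceil10H^2/w\rceil,\quad\delta=\frac1{40m},\quad\tau=e^{-3H^2}.$$
Goodness is affine invariant, so we assume $\hat{\mathbb E}x=0$ and $\hat{\mathbb E}xx^\top=I$. By (S1), each $\mathcal D_l$ has covariance at most $(2/w)I$. Its Poincaré constant is therefore at most $\varpi:=2\psi/w$. Also by (S1),
$$h^*(x)/k=U^\top x+c^*,\qquad\|U\|_F^2+|c^*|^2\le1.$$
We fix a class $i$ and analyze the $i$th pass of Algorithm 2.

### B.1 Reweighting the sample

Power series in $t\in\mathbb R^d$ are formal and truncated at degree $m$. We identify a homogeneous polynomial with its symmetric coefficient tensor. Multiplication is then a tensor product followed by symmetrization, so the Frobenius norm is submultiplicative.

Given $\alpha(t)=1+\sum_{j\geq1}\langle\alpha_j,t^{\otimes j}\rangle$, define the Appell tensors $P_j(x)$ by
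$$\sum_j\langle P_j(x),t^{\otimes j}\rangle=\alpha(t)e^{\langle t,x\rangle}.$$
Note that $P_j-\alpha_j$ involves only $\alpha_1,\dots,\alpha_{j-1}$. Differentiation gives $\partial_b\langle S,P_j\rangle=\langle S(e_b,\cdot),P_{j-1}\rangle$ for symmetric $S$. Hence
$$\mathrm{Var}_{\mathcal D_i}\langle S,P_j\rangle\le\varpi\sum_b\mathbb E_{\mathcal D_i}\langle S(e_b,\cdot),P_{j-1}\rangle^2.\tag5$$
For a measure $\mu$, let $\mathcal E(\mu)$ be the maximum of $\int\langle S,P_j\rangle^2d\mu$ over $j\le m$ and $\|S\|_F\le1$.

We use two known results.

- **List decoding** (Charikar et al., 2017; Diakonikolas et al., 2020). Suppose a $w/2$ fraction of given points has covariance at most $vI$, with $v$ known. A polynomial-time algorithm returns, with constant probability, at most $C(w)$ vectors, one of which is within $C(w)\sqrt v$ of the mean of those points.
- **Anti-concentration** (Carbery and Wright, 2001). For log-concave $\mu$ and a nonzero polynomial $f$ of degree at most $m$, $\mu(|f|\le s\|f\|_{L^2(\mu)})\le C_0ms^{1/m}$.

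**Lemma B.1.** In time $C\,\mathrm{poly}(n,d^m)$ one can compute $\alpha$ and $\omega\in[0,1]^n$ such that, with probability at least $c$, the following holds. For some set of classes $\mathcal G\ni i$, and for $Q=\omega\hat{\mathbb P}/\hat{\mathbb E}\omega$,
$$\hat{\mathbb E}|\omega-\mathbf 1_{y\in\mathcal G}|\le5\xi,\qquad Q\le(4/w)\hat{\mathbb P},\qquad\mathcal E(\mathcal D_i)\le C,\qquad\mathcal E(Q)\le C.$$

*Proof.* We choose $\alpha_1,\dots,\alpha_m$ in order. Suppose the second-moment matrix of $P_{j-1}$ under $\mathcal D_i$ has norm at most a known constant. By (5), the same is true of the covariance of $P_j-\alpha_j$. By (S1), the sample points of class $i$ form at least a $w/2$ fraction. On them $P_j-\alpha_j$ has bounded covariance, and its mean is within a constant of its mean under $\mathcal D_i$.

Run list decoding on $P_j-\alpha_j$, and let $-\alpha_j$ be the symmetrization of a random list element. With constant probability, $\|\mathbb E_{\mathcal D_i}P_j\|_F\le C$. After $m$ successful steps, $\mathcal E(\mathcal D_i)\le B_0$ for a known constant $B_0$.

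Let $B_s=C_1^sB_0$ for a large constant $C_1$. Among the $k$ intervals $(B_s,B_{s+1}]$ with $0\le s<k$, one contains no value $\mathcal E(\mathcal D_l)$. Guess this $s$ at random. Put $\mathcal G=\{l:\mathcal E(\mathcal D_l)\le B_s\}$ and $B=2B_s/\xi$. Let $\omega$ solve the following semidefinite program to within $\xi$:
$$\text{maximize }\hat{\mathbb E}\omega\quad\text{subject to}\quad\omega\in[0,1]^n,\quad\mathcal E(\omega\hat{\mathbb P})\le B.$$
By (S1), $\mathcal E(\mathbf 1_{y\in\mathcal G}\hat{\mathbb P})\le\xi B$. So $\max\{(1-\xi)\omega,\mathbf 1_{y\in\mathcal G}\}$ is feasible. Comparing objective values gives $\hat{\mathbb E}[(1-\omega)\mathbf 1_{y\in\mathcal G}]\le2\xi$.

For $l\notin\mathcal G$, some $f=\langle S,P_j\rangle$ with $\|S\|_F\le1$ has $\mathbb E_{\mathcal D_l}f^2>C_1B_s$. Put $r^2=kB/\xi$. By (S3), anti-concentration and Markov's inequality,
$$\hat{\mathbb E}[\omega\mathbf 1_{y=l}]\le\hat{\mathbb P}(|f|\le r,\ y=l)+\frac B{r^2}\le C_0m\Big(\frac{2k}{C_1\xi^2}\Big)^{1/(2m)}+\frac{2\xi}k\le\frac{3\xi}k.$$
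This proves the first claim. Finally $\hat{\mathbb E}\omega\ge w/2-2\xi\ge w/4$, which gives the claims about $Q$. ∎

From now on we assume the conclusion of Lemma B.1.

### B.2 The cumulants of the reweighted sample

Let $Z_\mu(t)=\mathbb E_\mu e^{\langle t,x\rangle}$, and write $\log Z_Q(t)=\sum_j\langle T_j,t^{\otimes j}\rangle$. The algorithm can compute $T_1,\dots,T_m$.

For a symmetric tensor $T$ of order $j$, let $N(T)$ be the largest operator norm of its $d^a\times d^b$ flattenings, over $a,b\ge1$ with $a+b=j$. Put $\Lambda=3\sqrt\varpi$.

**Lemma B.2.** For $3\le j\le m$, we have $T_j=T_j^\circ+E_j$ with $N(T_j^\circ)\le\Lambda^j$ and $\|E_j\|_F\le C$.

*Proof.* Let $T_j^\circ$ be the coefficients of $\log Z$, where $Z=Z_{\mathcal D_i}$. The series $\alpha Z_Q$ and $\alpha Z$ have constant term $1$. Their coefficients are $\mathbb E_QP_j$ and $\mathbb E_{\mathcal D_i}P_j$, which have bounded Frobenius norm by Lemma B.1. Hence so do the coefficients $E_j$ of $\log(\alpha Z_Q)-\log(\alpha Z)$.

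Let $P_j^\circ$ be the Appell tensors for the series $1/Z$. They have mean zero under $\mathcal D_i$ for $j\ge1$, so (5) gives $\mathbb E_{\mathcal D_i}\langle S,P_j^\circ\rangle^2\le\varpi^j\|S\|_F^2$. Thus $X_{ab}=\mathbb E_{\mathcal D_i}[P_a^\circ\otimes P_b^\circ]$, viewed as a $d^a\times d^b$ matrix, has norm at most $\varpi^{(a+b)/2}$. Moreover,
$$\log Z(s+t)-\log Z(s)-\log Z(t)=\log\Big(1+\sum_{a,b\ge1}\langle X_{ab},s^{\otimes a}\otimes t^{\otimes b}\rangle\Big).$$
In bidegree $(a,b)$ with $a+b=j$, the left side has coefficient $\binom jaT_j^\circ$.

Operator norms multiply under tensor products, and symmetrizing the row or column indices does not increase them. So the coefficient on the right has norm at most $\varpi^{j/2}$ times the coefficient of $u^av^b$ in
$$-\log\Big(1-\frac{u}{1-u}\cdot\frac{v}{1-v}\Big).$$
This scalar series has nonnegative coefficients and is less than $1$ at $u=v=1/3$. Its coefficient is therefore at most $3^j$. ∎

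### B.3 Growing the subspace

For a subspace $L$, let $R=(I-\Pi_L)U$ and $z=R^\top(x-\mathbb E_Qx)$. Call $L$ *regular* if, for every unit $t\in\mathbb R^K$:

- **(R1)** $|T_j(Rt,\dots,Rt)|\le\delta^j$ for $3\le j\le m$;
- **(R2)** $|\mathrm{Cov}_Q(e^{\mathrm i\langle s,x\rangle},\langle t,z\rangle^j)|\le\tau$ for $j\le m$ and all $s\in L$ with $|s|\le H$.

Here $\mathrm{Cov}(X,Y)=\mathbb EXY-\mathbb EX\,\mathbb EY$.

For each $3\le j\le m$, take the left singular vectors of the $d\times d^{j-1}$ flattening of $T_j$ with singular value above $2\Lambda^j$. Let $L_0$ be the span of all these vectors. By Lemma B.2 and Weyl's inequality, $\dim L_0\le C$.

Let $T'_j$ be $T_j$ with every index projected onto $L_0^\perp$. It has a decomposition as in Lemma B.2, and in addition
$$\|T_j'(b,\cdot)\|_F\le2\Lambda^j|b|.\tag6$$

Put $\delta_1=\delta/(2\Lambda)$ and $\gamma_j=\delta_1\delta^j/6$. Starting from $L=L_0$, the algorithm makes steps of two types.

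- **Contraction step of order $j\in[3,m]$.** Draw independent standard Gaussian vectors $g_3,\dots,g_j$. Add to $L$ the span $F$ of the top $\lceil(2\Lambda^j/\gamma_j)^2\rceil$ singular vectors of the matrix $T_j'(\cdot,\cdot,g_3,\dots,g_j)$, or of all of them if $d$ is smaller.
- **Fourier step of order $j\in[1,m]$.** Draw $s$ uniformly from the ball of radius $H+1$ in $L$. Let $S$ be the real or the imaginary part, chosen at random, of $S_{s,j}:=\mathrm{Cov}_Q(e^{\mathrm i\langle s,x\rangle},P_j(x))$. Add $S(\cdot,W)$ to $L$, where $W$ is a standard Gaussian tensor of order $j-1$.

The number of steps is uniform in $\{0,\dots,C\}$. Each type and order is chosen uniformly at random. In particular, $\dim L$ stays bounded by a constant.

The next lemma explains why the exponent is polynomial. A violation of (R1) may be as small as $\delta^m$, yet one contraction step makes progress polynomial in $\delta$.

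**Lemma B.3.** Suppose $v\perp L_0$, $|v|\le1$ and $|T_j(v,\dots,v)|>\delta^j$. With probability at least $c\,d^{-\mathrm{poly}(m)}$, a contraction step of order $j$ has $|\Pi_Fv|\ge\delta_1/2$.

*Proof.* Write $T=T_j'$ and $\gamma=\gamma_j$.

*A target vector.* For $l=1,\dots,j$, define recursively
$$s_l=T(\bar s_1,\dots,\bar s_{l-1},\cdot,v,\dots,v),\qquad\bar s_l=s_l/|s_l|.$$
Then $\langle s_1,v\rangle=T(v,\dots,v)$, and $\langle s_l,v\rangle=|s_{l-1}|$ for $l\ge2$. So $|s_l|\ge\delta^j$ for all $l$, and by (6),
$$\prod_{l=1}^j|\langle\bar s_l,v\rangle|=\frac{|T(v,\dots,v)|}{|s_j|}\ge\delta_1^j.$$
Some factor is at least $\delta_1$. Hence there are $b_2,\dots,b_j$ in the unit ball such that $s=T(\cdot,b_2,\dots,b_j)$ satisfies
$$|s|\ge\delta^j,\qquad|\langle s,v\rangle|\ge\delta_1|s|.\tag7$$

*The noise.* Let $G_3,\dots,G_j$ be independent standard Gaussian vectors, and let $\lambda\ge1$. Compare
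$$X_0=T(\cdot,\cdot,b_3,\dots,b_j),\qquad X=T(\cdot,\cdot,b_3+G_3/\lambda,\dots,b_j+G_j/\lambda).$$
Expand $X-X_0$ multilinearly. By (6), every term containing some $b_l$ has expected Frobenius norm at most $2\Lambda^j/\lambda$. In the one remaining term, split $T=T^\circ+E$ as in Lemma B.2. The part from $E$ has expected Frobenius norm at most $\|E\|_F/\lambda$. If $\lambda$ exceeds a large constant $C_2$, all these norms sum to at most $\gamma/2$ with probability at least $3/4$.

For the part from $T^\circ$ we use the matrix Gaussian series bound (Tropp, 2012). For $d_1\times d_2$ matrices $A_b$ and independent standard Gaussians $\zeta_b$,
$$\mathbb P\Big(\Big\|\sum_b\zeta_bA_b\Big\|>\Delta\max\Big\{\Big\|\sum_bA_bA_b^\top\Big\|,\Big\|\sum_bA_b^\top A_b\Big\|\Big\}^{1/2}\Big)\le(d_1+d_2)e^{-\Delta^2/2}.$$
Apply this to each flattening of $S(G,\cdot)$, where $S$ is symmetric of order between $3$ and $m$. The two variance terms are squared norms of flattenings of $S$. With $\Delta^2=2\log(8m^2d^m)$, we get $N(S(G,\cdot))\le\Delta N(S)$ except with probability $1/(4m)$. Contracting one index at a time,
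$$\|T^\circ(\cdot,\cdot,G_3,\dots,G_j)\|\le\Lambda^j\Delta^{j-2}$$
with probability at least $3/4$.

Take $\lambda=C_2+12\Delta/\delta_1^4$. Since $4(j-2)\ge j+1$,
$$\Lambda^j(\Delta/\lambda)^{j-2}\le\Lambda^j\delta_1^{j+1}/12\le\gamma/2.$$
Let $\Omega$ be the set of $G=(G_3,\dots,G_j)$ satisfying both norm bounds. It is symmetric, it has probability at least $1/2$, and on it $\|X-X_0\|\le\gamma$.

*The lucky event.* Write $b=(b_3,\dots,b_j)$. By symmetry of $\Omega$, the algorithm's Gaussian vectors $g$ satisfy
$$\mathbb P(g\in\lambda b+\Omega)=e^{-\lambda^2|b|^2/2}\,\mathbb E\big[\cosh(\lambda\langle G,b\rangle)\mathbf 1_\Omega\big]\ge\tfrac12e^{-m\lambda^2/2}\ge c\,d^{-\mathrm{poly}(m)}.$$
The last step uses $\Delta^2=O(m\log d)$ and $1/\delta_1\le\mathrm{poly}(m)$. The constant $C_2$ affects only $c$.

On this event the algorithm's matrix is a positive multiple of some $X$ with $\|X-X_0\|\le\gamma$. By (6), $X_0$ has at most $(2\Lambda^j/\gamma)^2$ singular values above $\gamma$. Hence $\|(I-\Pi_F)X\|\le2\gamma$ and $\|(I-\Pi_F)X_0\|\le3\gamma$. Since $s=X_0b_2$, we get $|s-\Pi_Fs|\le3\gamma\le\delta_1|s|/2$. With (7), this gives $|\Pi_Fv|\,|s|\ge|\langle\Pi_Fs,v\rangle|\ge\delta_1|s|/2$. ∎

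**Lemma B.4.** The final subspace is regular with probability at least $c\,d^{-\mathrm{poly}(m)}$.

*Proof.* Use the potential $\|\Pi_LU\|_F^2\le1$. Adding a subspace $F$ raises it by $\|\Pi_{L+F}R\|_F^2\ge|\Pi_FRt|^2$, for any unit $t$.

If (R1) fails, Lemma B.3 raises the potential by $\delta_1^2/4$ with probability at least $c\,d^{-\mathrm{poly}(m)}$.

Suppose (R2) fails at $s,t$, and let $v=Rt$. As series in a scalar $\zeta$,
$$e^{\zeta\langle t,z\rangle}=\Big(\sum_l\zeta^l\langle P_l(x),v^{\otimes l}\rangle\Big)\cdot\frac{\mathbb E_Qe^{\zeta\langle t,z\rangle}}{(\alpha Z_Q)(\zeta v)}.$$
The last factor has bounded coefficients, by (1) and Lemma B.1. Taking covariances with $e^{\mathrm i\langle s,x\rangle}$, we find $l\in[1,m]$ with $\|S_{s,l}(v,\cdot)\|_F\ge|\langle S_{s,l},v^{\otimes l}\rangle|\ge c$.

By Cauchy–Schwarz and Lemma B.1,
$$\|S_{s,l}\|_F\le C,\qquad\|S_{s,l}-S_{s',l}\|_F\le C|s-s'|.$$
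So with constant probability a Fourier step picks a real tensor $S$ with $\|S(v,\cdot)\|_F\ge c$ and $\|S\|_F\le C$. The vector $S(\cdot,W)$ has mean squared norm $\|S\|_F^2$. Its inner product with $v$ is Gaussian with variance $\|S(v,\cdot)\|_F^2$. Hence with constant probability the potential rises by a constant $c'$. This $c'$ does not depend on $\dim L$.

A run of successful steps thus reaches a regular subspace after at most $4/\delta_1^2=\mathrm{poly}(m)$ contraction steps and $1/c'$ Fourier steps. Multiplying the success probabilities, and the probability of stopping at the right time, proves the lemma. ∎

### B.4 The remainder is nearly Gaussian and nearly independent

Let $L$ be regular and let $x\sim Q$. Put $a=h^*(x)/k-z$, which is an affine function of $\Pi_Lx$. Let $\Sigma=\mathrm{Cov}_Q\,z\preceq(4/w)I$.

Obtain $\tilde a$ and $\tilde z$ by adding independent $\mathcal N(0,\sigma^2I)$ vectors to $a$ and $z$. Let $\mu_1$ be the law of $(\tilde a,\tilde z)$. Let $\mu_0$ be the product of the law of $\tilde a$ and $\mathcal N(0,\tilde\Sigma)$, where $\tilde\Sigma=\Sigma+\sigma^2I$.

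**Lemma B.5.** Every Borel set $\mathcal A$ satisfies $\mu_1(\mathcal A)\le2\mu_0(\mathcal A)+2\xi$ and $\mu_0(\mathcal A)\le2\mu_1(\mathcal A)+3\xi$.

*Proof.* Let $\mathcal B=\{(a,z):|a|,|z|\le H\}$. For large $c_1$ we have $H\ge\max(K,8/\sigma^2)$ and $3(2H)^{4K}e^{-2H}\le\xi$. Also, both measures give mass at most $\xi$ to $\mathcal B^c$. This follows from Gaussian tails, from $Q\le(4/w)\hat{\mathbb P}$, and from (1) with $q$ of order $\log(K/\xi)$.

*Characteristic functions.* Let $\Psi(t)$ be the degree-$m$ Taylor polynomial of $\exp\big(\sum_{j=3}^mT_j(Rt,\dots,Rt)\big)$. The series $\exp(u/(1-u))$ has $j$th coefficient at most $2^j$. So by (R1), the homogeneous parts of $\Psi$ satisfy
$$|\Psi_j(t)|\le(2\delta|t|)^j.\tag8$$

Fix a unit vector $t$. The entire function $\zeta\mapsto e^{\zeta^2t^\top\Sigma t/2}\Psi(\zeta t)$ has $j$th coefficient $\mathbb E_Q\langle t,z\rangle^j/j!$ for $j\le m$. On $|\zeta|=2H$ its modulus is at most $2e^{8H^2/w}$. By Cauchy's estimate, its $j$th coefficient is at most $2e^{8H^2/w}(2H)^{-j}$ for every $j$.

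Put $\epsilon_0=e^{8H^2/w}2^{-m}\le e^{-5H^2}$. For $|\zeta|\le H$, the terms of degree at least $m$ sum to at most $4\epsilon_0$. Since $m$ is even, for real $|\zeta|\le H$ the Taylor remainder of $e^{\mathrm i\zeta\langle t,z\rangle}$ after degree $m-1$ has $L^1(Q)$ norm at most $2\epsilon_0$.

Together with (R2), this shows that for all $s,t\in\mathbb R^K$ of norm at most $H$,
$$\big|\mathbb E_Qe^{\mathrm i\langle t,z\rangle}-e^{-t^\top\Sigma t/2}\Psi(\mathrm it)\big|\le6\epsilon_0,\qquad\big|\mathrm{Cov}_Q(e^{\mathrm i\langle s,a\rangle},e^{\mathrm i\langle t,z\rangle})\big|\le\tau e^H+4\epsilon_0.$$
Consequently
$$\big|\mathbb E_Qe^{\mathrm i\langle s,a\rangle+\mathrm i\langle t,z\rangle}-\mathbb E_Qe^{\mathrm i\langle s,a\rangle}\cdot e^{-t^\top\Sigma t/2}\Psi(\mathrm it)\big|\le e^{-H^2}.\tag9$$
For arbitrary $s,t$ the left side is at most $2e^{|t|}$, because (8) and $2\delta m\le1$ give $|\Psi(\mathrm it)|\le e^{|t|}$.

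*Densities.* Multiply the difference in (9) by $e^{-\sigma^2|u|^2/2}$, where $u=(s,t)$, and integrate. The region $|u|\le H$ contributes at most $(2H)^{2K}e^{-H^2}$. On $|u|>H$ the integrand is at most $2e^{-2H}e^{-|u|^2/H}$, which contributes at most $2(\pi H)^Ke^{-2H}$.

By Fourier inversion, the density of $\mu_1$ is within $3(2H)^{2K}e^{-2H}$ of $f(z)$ times the density of $\mu_0$. Here, with $\varphi$ the density of $\mathcal N(0,\tilde\Sigma)$ and $G$ a standard Gaussian vector,
$$f(z)=\frac{\Psi(-\nabla)\varphi(z)}{\varphi(z)}=\mathbb E\,\Psi\big(\tilde\Sigma^{-1}z+\mathrm i\tilde\Sigma^{-1/2}G\big).$$
The second equality is the Gaussian integral formula for Hermite polynomials.

By (8) and polarization, $|\Psi_j(u+\mathrm iv)|\le(2e\delta(|u|+|v|))^j$. For $|z|\le H$, the $L^m$ norm of $|\tilde\Sigma^{-1}z|+|\tilde\Sigma^{-1/2}G|$ is at most $H/\sigma^2+\sqrt{K+m}/\sigma\le2m$. Thus
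$$|f(z)-1|\le\sum_{j\ge1}(4e\delta m)^j\le1/2\quad\text{on }\mathcal B.$$
The additive error in the densities integrates to at most $\xi$ over $\mathcal B$. Adding the mass of $\mathcal B^c$ proves both inequalities. ∎

### B.5 Completing the proof

Let $r=\rho/(2k)$, and define two subsets of $\mathbb R^{2K}$:
$$\mathrm{Gap}=\{(a,z):\max_lM_l(a+z)\le r\},$$
$$\mathrm{Bad}=\{(a,z):M_l(a+z)>r\ge M_l(a)\text{ for some }l\}.$$
We claim that $\mu_0(\mathrm{Bad})\le2A\mu_0(\mathrm{Gap})$, where $A=\mathrm{poly}(\Gamma)$ comes from Lemma 5.2 with $V=5/w$.

Fix $a$, let $G\sim\mathcal N(0,\tilde\Sigma)$, and let $u$ be the probability that $(a,G)\in\mathrm{Gap}$. We may assume $Au<1/2$. Lemma 5.2 gives a convex cell $\{M_l>r\}$ that contains $a+G$ with probability at least $1-Au>1/2$. With positive probability this cell contains both $a+G$ and $a-G$, so it contains $a$. Then Bad requires $a+G$ to leave the cell, which has probability at most $Au$. Averaging over $a$ proves the claim.

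Put $\beta=4\bar\eta/w+\xi$. Consider the event that $M_y(a+z)>2r$ and all $2K$ smoothing coordinates are at most $r/2$ in absolute value. By (S2), Lemma B.1 and the choice of $\sigma$, it has probability at least $1-\beta$. On it, $M_y(\tilde a+\tilde z)>r$. So $\mu_1(\mathrm{Gap})\le\beta$, and Lemma B.5 gives
$$\mu_1(\mathrm{Bad})\le4A(2\beta+3\xi)+2\xi\le22A\beta.$$
On the same event and outside Bad, we have $M_y(\tilde a)>r$ and hence $M_y(a)>r/2$. Therefore
$$Q\big(M_y(a)\le r/2\big)\le23A\beta.$$

The linear part of $a$ is $\Pi_LU$, and its offset has norm at most $1+2/\sqrt w$. Since $\dim L\le C$, with constant probability the random classifier $g$ has $\mathbb E_Q|g-a|^2\le\xi r^2/4$. In that case $Q(M_y(g(x))\le0)\le24A\beta$.

Membership in $S_i$ agrees with membership in class $i$, except at points of two kinds.

- Points with $|\omega-\mathbf 1_{y\in\mathcal G}|\ge1/2$. These have empirical mass at most $10\xi$.
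- Points with $\omega\ge1/2$ and $M_y(g(x))\le0$. These have empirical mass at most $48A\beta$.

By Lemmas B.1 and B.4, pass $i$ achieves these bounds with probability at least $c\,d^{-\mathrm{poly}(m)}$. The $k\le m$ passes are independent, so they all succeed with a probability of the same form. The pseudolabels then have error at most $k(10\xi+48A\beta)\le\mathrm{poly}(\Gamma)(\bar\eta+\xi)$. ∎

## C The Statistical Query Lower Bound

We use the hidden-direction bound of Diakonikolas, Kane and Stewart (2017). Let $\phi$ be the standard Gaussian density. Suppose a density $q$ matches its first $m\geq2$ moments, and $q/\phi$ is bounded. Let $\mathcal P_v$ have marginal $q$ along the unit vector $v$ and an independent standard Gaussian marginal on $v^\perp$. Then, for $d$ sufficiently large in terms of $q$ and $m$, distinguishing an unknown $\mathcal P_v$ from $\mathcal N(0,I)$ with probability $2/3$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(m)}$. We construct $q$ by a variant of their polynomial correction.

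*Proof of Theorem 4.4.* Let $m=\lfloor c\rho^{-1/12}\rfloor$, where in this proof $c$ is small and universal. On polynomials of degree at most $m$, define
$$\langle f_1,f_2\rangle_*=\int_{\rho<|t|\le1}(1-t^2)^3f_1f_2\,dt.$$
Write $\|f\|_\infty$ for the maximum of $|f|$ on $[-1,1]$. Markov's inequality $\|f'\|_\infty\le m^2\|f\|_\infty$ shows that $|f|\ge\|f\|_\infty/2$ on a subinterval of length $1/(2m^2)$. Remove from it $[-\rho,\rho]$ and the points within $1/(8m^2)$ of $\pm1$. A set of length at least $1/(8m^2)$ remains, so
$$\langle f,f\rangle_*\ge\tfrac14(8m^2)^{-4}\|f\|_\infty^2.$$

Let $f_0$ be the polynomial with $\langle f_0,f\rangle_*=\int_{-\rho}^\rho\phi f$ for all $f$ of degree at most $m$. It is even, by uniqueness. Taking $f=f_0$ gives $\langle f_0,f_0\rangle_*\le\rho\|f_0\|_\infty$, so $\|f_0\|_\infty=O(\rho m^8)$.

The function $g=(1-t^2)_+^3f_0$ is twice continuously differentiable and supported on $[-1,1]$. By Markov's inequality, $g$, $g'$ and $g''$ are $O(\rho m^{12})$. For small $c$, the even function $\phi+g$ is therefore positive and log-concave. Set
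$$q=(\phi+g)\mathbf 1_{|t|>\rho}.$$
By the definition of $f_0$, $\int qf=\int\phi f$ whenever $\deg f\le m$. So $q$ is a probability density of variance $1$ matching $m$ moments. With labels $\mathrm{sgn}\langle v,x\rangle$, the distribution $\mathcal P_v$ is a balanced log-concave mixture with margin $(\rho,0)$, and it has the stated product form.

It remains to turn a learner into a test. Suppose a halfspace with unit normal $\hat v$ has error at most $1/4$. Let $\vartheta$ be the angle between $\hat v$ and $v$. Then $\langle\hat v,x\rangle=X\cos\vartheta+G\sin\vartheta$, where $X\sim q$ and $G\sim\phi$ are independent.

Dropping the first summand changes the prediction with probability at most $|\cot\vartheta|/\sqrt{2\pi}$. It also makes the prediction independent of the label, so that the error is $1/2$. Hence $|\cos\vartheta|\ge1/2$.

The laws of $X\cos\vartheta+G\sin\vartheta$ with $|\cos\vartheta|\ge1/2$ form a weakly compact family. None of them is standard Gaussian, as their characteristic functions show. So finitely many bounded continuous functions separate this family from $\phi$, at a tolerance depending only on $\rho$. Querying these functions along $\hat v$ distinguishes $\mathcal P_v$ from $\mathcal N(0,I)$, and the hidden-direction bound applies. ∎

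## D Remaining Proofs

**Lemma D.1.** If $n\ge C(d^{2m}+d/\nu^2)$, where $C$ depends on $k,w,m,\xi$, then the sample is $(m,\nu,\xi)$-good with probability at least $0.95$.

*Proof.* Take an orthonormal basis $(f_a)$ of the polynomials of degree at most $m$ in $L^2(\mathcal D_l)$. It has at most $(d+1)^m$ elements. Each has fourth moment at most $C(m)$ (Carbery and Wright, 2001).

The matrix $(\hat{\mathbb E}[f_af_b\mathbf 1_{y=l}])_{a,b}$ has mean $\mathbb P(y=l)I$. Its mean squared Frobenius deviation is at most $C(m)(d+1)^{2m}/n$. Markov's inequality gives (S1). The set families in (S2) and (S3) have VC dimensions $O_k(d)$ and $O((d+1)^m)$, so these properties follow from uniform convergence. ∎

*Proof of Corollary 4.3.* Write the slab as $\{|f|\le1\}$ with $f$ affine. Let $s^2$ be the variance of $f$ before the deletion. A log-concave density of variance $s^2$ is at most $1/s$, so $s\le2/w$. Both sides have mass at least $w$, so Chebyshev's inequality gives $(\mathbb Ef)^2\le s^2/w$.

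Thus $\mathbb Ef^2\le8/w^3$ before the deletion and $\mathbb Ef^2\le4/w^4$ after it. The two sides form a log-concave mixture, and $h^*=w^2f/2$ gives it margin $(w^2/2,0)$. Apply Theorem 4.2. ∎

## References

- D. Achlioptas and F. McSherry (2005). On spectral learning of mixtures of distributions. *COLT*.
- P. Awasthi, M.-F. Balcan and P. Long (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM*.
- A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan (2024). Efficient certificates of anti-concentration beyond Gaussians. arXiv:2405.15084.
- K. Balasubramanian and S. Kasiviswanathan (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- S. Ben-David, T. Lu, D. Pál and M. Sotáková (2009). Learning low-density separators. *AISTATS*.
- P. Bizeul, B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
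- M. Boedihardjo and Y. Xie (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.
- S. C. Brubaker and S. Vempala (2008). Isotropic PCA and affine-invariant clustering. *FOCS*.
- X. Cao and S. Vempala (2023). Contrastive moments: unsupervised halfspace learning in polynomial time. *NeurIPS*.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- M. Charikar, J. Steinhardt and G. Valiant (2017). Learning from untrusted data. *STOC*.
- I. Diakonikolas, D. Kane and D. Kongsgaard (2020). List-decodable mean estimation via iterative multi-filtering. arXiv:2006.10715.
- I. Diakonikolas, D. Kane and M. Ma (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
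- S. Frei, D. Zou, Z. Chen and Q. Gu (2021). Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805.
- N. Goyal and A. Shetty (2019). Non-Gaussian component analysis using entropy methods. *STOC*.
- U. Haagerup and G. Pisier (1993). Bounded linear operators between $C^*$-algebras. *Duke Math. J.*
- R. Kannan, H. Salmasian and S. Vempala (2005). The spectral method for general mixture models. *COLT*.
- J. Li and A. Liu (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- T. Ma, J. Shi and D. Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- Y. S. Tan and R. Vershynin (2018). Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. *COLT*.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- C. Wei, K. Shen, Y. Chen and T. Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
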